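# An Accelerated Subgradient-Like Algorithm for the Nearest Solution of Vector Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a parameter-free variant of the algorithm of Bello Cruz and Lucambio Pérez for vector convex inequalities in Hilbert spaces. If solutions exist and the function has a subgradient at every point, the iterates converge strongly to the solution nearest to the starting point. No boundedness of the subdifferential is needed, whereas the original algorithm can fail without it. When the problem also has a modulus of smoothness and a convex error bound, we estimate the number of iterations needed for a given distance to that solution. The algorithm knows neither function, and they need not be powers. In infinite dimension, and for condition numbers above an absolute constant, the estimate is worst-case optimal among all first-order methods, randomized ones included, up to absolute factors in the accuracy and in the number of oracle calls.

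**Keywords** Projection methods · Strong convergence · Vector convex functions · Error bounds · Oracle complexity

## 1 Introduction

We study the computation of the solution of a vector convex inequality that is nearest to a given point of a Hilbert space. Bello Cruz and Lucambio Pérez [1] solved this problem by adding to Robinson's subgradient method [2] a halfspace of Haugazeau's type; see [3, 4]. Their main theorem gives strong convergence for functions with values in $\mathbb R^m$ whose subdifferential is bounded on bounded sets. It gives no rate. Hypotheses of this kind can be weakened by storing all previous cuts, at the price of growing subproblems; see [5].

Rates for nearest-point problems are known in several separate regimes. Pang [6] obtained the error $O(k^{-1/2})$ for Haugazeau's method under a linear error bound. Barros et al. [7] obtained $O(k^{-1/(4p-2)})$ for Halpern iterations under an error bound of order $p$. For the set of minimizers of a smooth or composite function with such an error bound, accelerated penalty methods are analyzed in [8]. Optimal methods for constraints admitting Lagrange multipliers or exact penalties, some of them almost parameter-free, can be found in [9–11]. The parameter-free methods of [12, 13] adapt to Hölder smoothness and Hölder growth, but under growth conditions they control function values and do not select the nearest solution.

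The method proposed here keeps the projection step of [1] and changes only the point at which the function is linearized. For it we prove the following results.

First, if solutions exist, the method converges strongly to the nearest one under the sole assumption that subgradients exist everywhere (Theorem 4.1). The range may be any normed space, ordered by any closed convex cone. A change of algorithm is necessary: for two continuous convex inequalities, the method of [1] can converge weakly to a point that is not a solution (Example 2.1).

Second, for every modulus of smoothness and every convex error bound, in the sense of Sect. 5, the number of iterations needed to come within $\varepsilon$ of the nearest solution is at most an absolute multiple of an explicit sum $\Sigma(\varepsilon)$ (Theorem 5.1).

Third, if the space is infinite-dimensional and the condition number exceeds an absolute constant, every first-order method needs an absolute multiple of $\Sigma(\varepsilon)$ oracle calls to guarantee an expected error below $\varepsilon/256$ (Theorem 5.2). This holds even for randomized methods that know both functions. To our knowledge, the complexity of the nearest solution has not been determined before in this generality.

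Several ingredients are borrowed. The averaging comes from Lan's accelerated level methods [14], and restarting under growth conditions goes back to [15]. Moving the separation point toward a fixed center resembles the in-out strategy of [16]. The lower bound uses smoothed maxima of affine functions, as in [17], and simulates the oracle by a guessing game, as in [18]. Our construction links such maxima across all scales, so that their costs add.

## 2 Preliminary

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, $P_C$ is the projection onto $C$, and $B[x,R]$ is a closed ball. Let $Y$ be a real normed space and $K\subset Y$ a closed convex cone. We write $v\preceq w$ when $w-v\in K$. For $F:\mathcal H\to Y$, the set $\partial F(z)$ consists of the bounded linear operators $U:\mathcal H\to Y$ such that
$$F(z)+U(x-z)\preceq F(x)\qquad\text{for all }x\in\mathcal H .$$
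Our standing assumption, also made in [1], is that $\partial F(z)\ne\emptyset$ for all $z\in\mathcal H$. It implies that $F$ is convex with respect to $K$. The problem is to
$$\text{find } x\in C\text{ such that }F(x)\preceq0. \tag{1}$$
Its solution set is $S^*$, and its residual is
$$r(x):=\operatorname{dist}(F(x),-K).$$

**Proposition 2.1** *For $U\in\partial F(z)$, the function $m(x):=\operatorname{dist}(F(z)+U(x-z),-K)$ is convex and continuous, with $m\le r$ and $m(z)=r(z)$. The function $r$ is convex, continuous and weakly lower semicontinuous, and $S^*$ is closed and convex.*

*Proof* The distance to $-K$ is convex, 1-Lipschitz and nondecreasing with respect to $\preceq$. This gives the assertions on $m$. Hence $r$ is the supremum of all these functions, so it is convex and weakly lower semicontinuous. A finite, convex, lower semicontinuous function on a Hilbert space is continuous; see [19, Chap. 8]. Finally, $S^*=\{x\in C:r(x)\le0\}$. □

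We recall Algorithm A of [1]. Starting from $x^0\in C$, it takes $z^k=x^k$ and $U^k\in\partial F(z^k)$, and sets
$$H_k:=\{x:F(z^k)+U^k(x-z^k)\preceq0\},\qquad W_k:=\{x:\langle x-x^k,x^0-x^k\rangle\le0\}, \tag{2}$$
$$x^{k+1}:=P_{C\cap W_k\cap H_k}(x^0). \tag{3}$$
The next example shows that the boundedness hypothesis cannot be deleted from [1, Theorem 4.1]. The idea of moving slowly along a weakly null curve is taken from Hundal [20].

*Example 2.1* Let $C=\mathcal H=\mathbb R\times L^2(\mathbb R)$, with points $x=(t,v)$, and let $K=\mathbb R^2_+$ and $x^0=0$. For $k\ge1$, put
$$\tau_k=\sum_{i<k}i^{-1},\qquad \beta_k=\exp\Big(-\sum_{i<k}i^{-2}\Big),\qquad e_k(s)=(4/\pi)^{1/4}e^{-2(s-\tau_k)^2}.$$
Then $\langle e_j,e_k\rangle=\exp(-(\tau_j-\tau_k)^2)$ and $e_k\rightharpoonup0$. Define
$$p_k=(1,\beta_ke_k),\qquad q_k=p_k-p_{k+1},\qquad x^k=p_k/\|p_k\|^2=(t_k,\gamma_ke_k).$$
Here $t_k=1/(1+\beta_k^2)$ increases strictly from $1/2$ to a limit $t_\infty<1$, and $\gamma_k=t_k\beta_k$ decreases strictly to a positive limit.

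For $j<k$ we have $(\tau_k-\tau_j)^2\ge j^{-2}+(\tau_k-\tau_{j+1})^2$, with equality if $k=j+1$. Therefore
$$\langle q_j,x^k\rangle\le0\quad(j<k),\qquad \langle q_k,x^{k+1}\rangle=0,\qquad \langle q_k,x^k\rangle=t_k\|q_k\|^2>0 .$$
Moreover, $\gamma_k\langle e_j,e_k\rangle<\gamma_j$ for $j\ne k$. This is clear for $j<k$. For $j>k$ it follows from $\beta_k\langle e_j,e_k\rangle\le\beta_j$ and $t_k<t_j$.

Take $\mu_1=1$ and, recursively, $\mu_j>0$ with $\mu_j\|q_j\|\le\min_{k<j}\mu_k\langle q_k,x^k\rangle$. Let $\lambda_k=(\gamma_k-\gamma_{k+1}\langle e_k,e_{k+1}\rangle)^{-1}\ge1/\gamma_k$, and define $F=(f_1,f_2)$ by
$$f_1(x)=\max\Big\{0,\ \sup_k\mu_k\langle q_k,x\rangle\Big\},$$
$$f_2(x)=\max\Big\{2-2\langle p_1,x\rangle,\ 1-t,\ \sup_k\big[1+\lambda_k(\langle e_k,v\rangle-\gamma_k)\big]\Big\}.$$
The function $f_1$ is Lipschitz. The function $f_2$ is finite, because $\langle e_k,v\rangle<\gamma_k$ for large $k$. Thus both are convex and continuous, and $\partial F$ is nonempty everywhere. The point $(1,0)$ is a solution, and every solution has $t\ge1$.

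At $x^0$, the subgradients $0$ and $-2p_1$ give $H_0=\{x:\langle p_1,x\rangle\ge1\}$, so Algorithm A produces $x^1$. At $x^k$, the above inequalities, together with $\|x^k\|\le1$ and $\langle p_1,x^k\rangle\ge1/2$, show that both maxima are attained by the $k$th terms. Their gradients give
$$H_k=\{x:\langle q_k,x\rangle\le0,\ \langle e_k,v\rangle\le\gamma_{k+1}\langle e_k,e_{k+1}\rangle\},\qquad W_k=\{x:\langle p_k,x\rangle\ge1\}.$$
Hence $x^{k+1}\in W_k\cap H_k\subset\{x:\langle p_{k+1},x\rangle\ge1\}$. Since $x^{k+1}$ has least norm in the last set, (3) holds. So Algorithm A generates $\{x^k\}$. However, $f_2(x^k)=1$ for all $k\ge1$, and $x^k\rightharpoonup(t_\infty,0)\notin S^*$.

## 3 The Accelerated Subgradient-Like Algorithm

Besides $x^k$, the method stores a center $a^k$, an average $y^k$ and a counter $j_k$.

**Algorithm B**

*Initialization step.* Take $x^0\in C$, $z^0=x^0$ and $U^0\in\partial F(z^0)$. Compute $x^1$ by (2)–(3), and set $a^1=y^1=x^1$ and $j_1=1$.

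*Iterative step.* If $r(a^k)=0$, stop. Otherwise, put $\alpha_k=1/(j_k+1)$ and
$$z^k:=(1-2\alpha_k)y^k+\alpha_k(a^k+x^k). \tag{4}$$
Take $U^k\in\partial F(z^k)$, compute $x^{k+1}$ by (2)–(3), and put
$$\tilde z^k:=(1-2\alpha_k)y^k+\alpha_k(a^k+x^{k+1}). \tag{5}$$
Let $y^{k+1}$ be a point of $\{z^k,\tilde z^k\}$ with least residual, and set
$$(a^{k+1},j_{k+1}):=\begin{cases}(y^{k+1},\,1)&\text{if } r(y^{k+1})\le\frac34r(a^k),\\ (a^k,\,j_k+1)&\text{otherwise.}\end{cases}$$
In either step, stop if the set in (3) is empty.

An iteration uses one subgradient, two values of $F$ with their distances to $-K$, and one projection of the same form as in Algorithm A. A *cycle* starts at each index $k$ with $j_k=1$ and lasts until the next such index. The center is constant during a cycle.

## 4 Convergence Analysis

From now on the sequences are those of Algorithm B. Put $d_k=\|x^k-x^0\|$ and $s_k=\|x^{k+1}-x^k\|$. When $S^*\ne\emptyset$, put $x^*=P_{S^*}(x^0)$ and $\rho=\|x^*-x^0\|$. The first two lemmas adapt the usual properties of Haugazeau's construction; see [1, 4].

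**Lemma 4.1** *$S^*\subset C\cap W_k\cap H_k$ whenever these sets are defined.*

*Proof* The subgradient inequality gives $S^*\subset H_k$, and $W_0=\mathcal H$. If $S^*\subset C\cap W_k\cap H_k$, the variational characterization of the projection (3) gives $S^*\subset W_{k+1}$. □

**Lemma 4.2** *We have $d_k^2+s_k^2\le d_{k+1}^2$. The points $a^k,y^k,z^k$ lie in $C\cap B[x^0,d_k]$, and $\tilde z^k\in C\cap B[x^0,d_{k+1}]$. If $S^*\neq\emptyset$, then $d_k\le\rho$, and the nonincreasing sequence $\delta_k:=(\rho^2-d_k^2)^{1/2}$ satisfies*
$$\|x^k-x^*\|\le\delta_k,\qquad \sum_{i\ge k}s_i^2\le\delta_k^2,\qquad \delta_k^2\le2\rho\operatorname{dist}(a^k,S^*). \tag{6}$$

*Proof* Every $x\in W_k$ satisfies $d_k^2+\|x-x^k\|^2\le\|x-x^0\|^2$. Taking $x=x^{k+1}$ gives the first assertion. Taking $x=x^*$ gives $d_k\le\rho$ and the first inequality in (6). The second follows by summation.

By induction, $a^k,y^k,z^k$ are convex combinations of $x^1,\dots,x^k$, and $\tilde z^k$ is a convex combination of $x^1,\dots,x^{k+1}$. This proves the inclusions. In particular, $\rho\le d_k+\operatorname{dist}(a^k,S^*)$. Since $\delta_k^2\le2\rho(\rho-d_k)$, the last inequality in (6) follows. □

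These lemmas justify both stopping rules.

**Proposition 4.1** *If the set in (3) is empty, then $S^*=\emptyset$. If $r(a^k)=0$, then $S^*\ne\emptyset$ and $x^k=x^*$.*

*Proof* The first claim follows from Lemma 4.1. In the second case $a^k\in S^*$, so $\delta_k=0$ by (6). □

The following estimate is the reason for including the center in (4). It bounds the progress of a cycle through values of $r$ near one fixed point, and no subgradient norm appears in it.

**Lemma 4.3** *Consider the first $n$ iterations $k=k_0+j-1$, $1\le j\le n$, of a cycle with center $a$. The inequalities*
$$r(y^{k+1})\le(1-2\alpha_k)r(y^k)+\alpha_k\big(r(a)+\xi_j\big) \tag{7}$$
*hold with $\xi_j=r(a+x^k-x^{k+1})-r(a)$. For any numbers $\xi_j$ satisfying (7),*
$$r(y^{k_0+n})\le\frac{r(a)}2+\frac1{n(n+1)}\sum_{j=1}^nj\,\xi_j. \tag{8}$$

*Proof* Let $m_k$ be the function of Proposition 2.1 for $z^k$ and $U^k$. It vanishes at $x^{k+1}\in H_k$. By (4),
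$$z^k=(1-2\alpha_k)y^k+\alpha_kx^{k+1}+\alpha_k(a+x^k-x^{k+1}).$$
Since $m_k$ is convex and $m_k\le r$,
$$r(y^{k+1})\le r(z^k)=m_k(z^k)\le(1-2\alpha_k)r(y^k)+\alpha_kr(a+x^k-x^{k+1}).$$
This proves the first claim. With $E_j=r(y^{k_0+j})-r(a)/2$, inequality (7) reads
$$j(j+1)E_j\le(j-1)jE_{j-1}+j\xi_j.$$
Summation gives (8). □

**Lemma 4.4** *If $\{x^k\}$ is infinite and bounded, then every cycle is finite, and all weak cluster points of $\{a^k\}$ belong to $S^*$.*

*Proof* Lemma 4.2 gives $s_k\to0$. Suppose that a cycle with center $a$ is infinite. Then $r(a)>0$. By continuity of $r$ at $a$, the numbers $\xi_j$ of Lemma 4.3 tend to zero. Thus (8) gives $\limsup_k r(y^k)\le r(a)/2$, and the cycle ends, a contradiction.

Each cycle multiplies the residual of the center by at most $3/4$, so $r(a^k)\to0$. The last claim follows because $r$ is weakly lower semicontinuous and $C$ is weakly closed. □

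We can now describe the behavior of the algorithm under the standing assumption alone.

**Theorem 4.1** *If $S^*\ne\emptyset$, then Algorithm B stops with $x^k=P_{S^*}(x^0)$ or $\{x^k\}$ converges strongly to $P_{S^*}(x^0)$. If $S^*=\emptyset$, then it stops with an empty set in (3) or $\|x^k\|\to\infty$.*

*Proof* Proposition 4.1 covers finite sequences. Otherwise, $d_k$ increases to a limit $d\le\infty$. If $d<\infty$, then $\{a^k\}$ has a weak cluster point, which lies in $S^*\cap B[x^0,d]$ by Lemmas 4.2 and 4.4. Hence $S^*=\emptyset$ implies $d=\infty$. If $S^*\neq\emptyset$, then $d\le\rho$, and the cluster point shows that $d\ge\rho$. Thus $\delta_k\to0$, and (6) completes the proof. □

## 5 Complexity Analysis

Let $\omega,\psi:[0,\infty)\to[0,\infty)$ be convex functions vanishing exactly at $0$, with $\omega(t)/t^2$ nonincreasing. In this section $S^*\ne\emptyset$, $R>0$ satisfies $R\ge\rho$, and for all $x,z\in C\cap B[x^0,R]$ and $U\in\partial F(z)$,

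**(A1)** $\ \|F(x)-F(z)-U(x-z)\|\le\omega(\|x-z\|)$,

**(A2)** $\ \psi(\operatorname{dist}(x,S^*))\le r(x)$.

We call $\omega$ a modulus of smoothness and $\psi$ an error bound. The boundedness hypothesis of [1] gives (A1) with a linear $\omega$, and a Lipschitz derivative gives it with a quadratic one. We assume that the condition number
$$\kappa:=\omega(R)/\psi(R)$$
is at least $1$, which can be arranged by enlarging $\omega$. If the algorithm stops at $x^*$, we extend $\{x^k\}$ as a constant sequence.

For real $D,n>0$, put $G(D,n)=n\,\omega(Dn^{-3/2})$. For $\lambda\ge1$ we have $\lambda\omega(t)\le\omega(\lambda t)\le\lambda^2\omega(t)$, and so
$$\lambda^{-2}G(D,n)\le G(D,\lambda n)\le\lambda^{-1/2}G(D,n). \tag{9}$$
Thus $G(D,\cdot)$ decreases continuously from $\infty$ to $0$. Define $T(D)>0$ and, for $0<\varepsilon\le R$, the sum $\Sigma(\varepsilon)$ by
$$G(D,T(D))=\psi\Big(\frac{D^2}{2R}\Big),\qquad \Sigma(\varepsilon):=\sum_{i\ge0:\ 4^i\varepsilon\le R}T(4^i\varepsilon). \tag{10}$$
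As $D$ grows, $G(D,n)/D^2$ does not increase and $\psi(D^2/(2R))/D^2$ does not decrease. Hence $T$ is nonincreasing. Also, $G(R,\sqrt\kappa)\ge\psi(R)\ge\psi(R/2)$ by (9), so
$$T(D)\ge\sqrt\kappa\ge1\qquad(0<D\le R). \tag{11}$$

We first estimate the length of one cycle.

**Lemma 5.1** *Let a cycle start at $k_0$ with center $a$, and let $\delta_{k_0}\le D$. If an integer $n\ge1$ satisfies $8G(D,n)\le r(a)$, then the cycle has at most $n$ iterations.*

*Proof* Suppose that the cycle reaches its $n$th iteration. By (A1) and Lemma 4.2, $r(\tilde z^k)\le m_k(\tilde z^k)+\omega(\alpha_ks_k)$. By (5) and the convexity of $m_k$, inequality (7) holds with $\xi_j=(j+1)\,\omega(s_k/(j+1))$.

Put $h=Dn^{-3/2}$. As in the analysis of universal methods [21], we majorize the modulus by a quadratic: $\omega(t)\le\omega(h)(1+t^2/h^2)$ for all $t\ge0$. Hence $j\xi_j\le\omega(h)\big(j(j+1)+s_k^2/h^2\big)$. By (6) and (8),
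$$r(y^{k_0+n})\le\frac{r(a)}2+\omega(h)\Big(\frac{n+2}3+\frac{n^2}{n+1}\Big)\le\frac{r(a)}2+2G(D,n)\le\frac34r(a).$$
So the cycle ends there. □

**Theorem 5.1** *Under the assumptions of this section, for every $0<\varepsilon\le R$, Algorithm B satisfies*
$$\|x^k-x^*\|\le\varepsilon\qquad\text{for all }k\ge8000\,\Sigma(\varepsilon).$$

*Proof* Call a cycle *early* if its first index $k_0$ satisfies $\delta_{k_0}>\varepsilon$. By (6), it suffices to bound the total length of the early cycles. By (6) and (A2),
$$r(a^k)\ge\psi\big(\delta_k^2/(2R)\big). \tag{12}$$
Since $x^1\in H_0$, (A1) gives $r(a^1)\le\omega(R)$. By (9)–(11),
$$\psi\Big(\frac{\varepsilon^2}{2R}\Big)\ge\frac{\omega(\varepsilon)}{T(\varepsilon)^2}\ge\Big(\frac{\varepsilon}{RT(\varepsilon)}\Big)^2\omega(R).$$
The number of early cycles is therefore at most $1+2\log_{4/3}(RT(\varepsilon)/\varepsilon)$. This is at most $18\Sigma(\varepsilon)$, because $\Sigma(\varepsilon)\ge\max\{1,T(\varepsilon),\log_4(R/\varepsilon)\}$.

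Each early cycle satisfies $D<\delta_{k_0}\le4D$ for one $D=4^i\varepsilon\le R$. Fix $D$ and number the corresponding cycles backward by $q=0,1,\dots$. Put $t_q=(3/4)^{q/2}T(D)$. By (12) and (9), the center $a$ of cycle $q$ satisfies
$$r(a)\ge(4/3)^qG(D,T(D))\ge G(D,t_q)\ge8\,G(4D,1024\,t_q).$$
The last inequality uses $\omega(2^{-13}t)\le2^{-13}\omega(t)$. By Lemma 5.1, this cycle has at most $1+1024t_q$ iterations. Since $1024\sum_qt_q\le7700\,T(D)$, the initialization and all early cycles take at most $1+7718\,\Sigma(\varepsilon)$ iterations. □

We turn to the lower bound. A *first-order method with $N$ calls* knows $C,Y,K,x^0,R,\omega$ and $\psi$. It selects at most $N$ points $z\in\mathcal H$ in succession, receives $F(z)$ and the whole set $\partial F(z)$ at each of them, and returns a point $\hat x$. Its choices may depend on the previous answers and on a random seed. Algorithm B computes $x^k$ with at most $2k$ calls.

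Let $\mathcal H$ be infinite-dimensional, and let $0<\varepsilon\le R$ satisfy $T(\varepsilon)\ge5000$. Denote by $\Sigma^*(\varepsilon)$ the sum of those terms of $\Sigma(\varepsilon)$ that are at least $5000$. Since $T$ is monotone, they correspond to scales $D_l=4^{L-l}\varepsilon$, $1\le l\le L$. Put
$$n_l=2\Big\lfloor\frac{T(D_l)}{5000}\Big\rfloor,\qquad b_l=\frac{D_l}{64\sqrt{n_l}},\qquad \eta_l=\frac{D_l^2}{32R},\qquad c_l=\frac{\eta_l}{n_l}.$$
Set also $\eta_0=R/8$, $\eta_{L+1}=0$, and $\sigma_l=\psi(16\eta_l)/(8\eta_l)$ for $0\le l\le L$. By convexity of $\psi$, the numbers $\sigma_l$ are nonincreasing.

Take disjoint blocks $I_1,\dots,I_L$ of positive integers with $|I_l|=n_l$, and orthonormal vectors $e_0$ and $e_i$, $i\in\bigcup_l I_l$. Write $x_i=\langle e_i,x\rangle$. Let $x^0=0$ and
$$C=\{x:|x_i|\le2b_l\text{ for all }l\text{ and }i\in I_l\}.$$
Let $C'$ be the same set with $3b_l$ in place of $2b_l$.

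Each index $i\in I_l$ receives a *label* $(\theta_i,\pi_i)\in\{-1,1\}\times\{1,\dots,n_l\}$. For $0\le l\le L$, define
$$w^l=\frac R2e_0+\sum_{j\le l}\sum_{i\in I_j}2b_j\theta_ie_i,\qquad A_l(x)=\frac2R\langle w^l,w^l-x\rangle,$$
and, for $i\in I_l$,
$$\ell_i(x)=A_{l-1}(x)+\eta_l\Big(2-\frac{\pi_i}{n_l}-\frac{\theta_ix_i}{b_l}\Big).$$
We smooth the maximum of these affine functions by setting
$$g_l(x)=\max_\lambda\Big\{\lambda_0A_l(x)+\sum_{j\le l}\sum_{i\in I_j}\Big(\lambda_i\ell_i(x)-\frac{c_j}2\lambda_i^2\Big)\Big\}, \tag{13}$$
where the weights are nonnegative and sum to one. The maximizer is unique. Hence $g_l$ is convex, Lipschitz and differentiable, and its gradient is that of the expression in braces at the maximizing weights. Note that $g_0=A_0$.

We have $A_l(x)-A_{l-1}(x)=(4b_l/R)\sum_{i\in I_l}(2b_l-\theta_ix_i)$. This is nonnegative on $C$ and at most $5\eta_l/32$ on $C'$. Since $\eta_{l+1}\le\eta_l/16$ for $l\ge1$, the following inequalities hold on $C'$ for $1\le l\le L$:
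$$\begin{aligned}A_k&\le A_{l-1}+\eta_l/6&&(k\ge l),\\ \ell_i&\le A_{l-1}+5\eta_l&&(i\in I_l),\\ \ell_i&\le A_{l-1}+\eta_l/2&&(i\in I_k,\ k>l).\end{aligned} \tag{14}$$
Consequently,
$$A_0\le A_l\le g_l\le g_L\le g_l+5\eta_{l+1}\qquad\text{on }C,\quad0\le l\le L. \tag{15}$$
For the last inequality, take the maximizer for $g_L$ and transfer to $A_l$ the weights of $A_L$ and of the blocks after $I_l$.

Finally, let $Y=\mathbb R^{L+1}$ with the maximum norm, let $K=\mathbb R^{L+1}_+$, and define
$$F_l=\sigma_l\max\{g_l,\ A_0-1+\Lambda\operatorname{dist}(\cdot,C)\},\qquad0\le l\le L. \tag{16}$$
We choose $\Lambda$, independently of the labels, so large that the second entry is the larger one outside $C'$. This is possible because $g_l-A_0$ is Lipschitz, is bounded on $C$, and depends on finitely many labels. By (15), $F_l=\sigma_lg_l$ near every point of $C$.

**Lemma 5.2** *For all labels, the problem defined by (16) satisfies (A1) and (A2), with $x^*=w^L$ and $\rho\le R$.*

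*Proof* By (15), $S^*=\{x\in C:g_L(x)\le0\}\subset\{x:A_L(x)\le0\}$. The point $w^L$ has least norm in this halfspace. It belongs to $C$, and $A_l(w^L)=0$ and $\ell_i(w^L)<0$ for all $l$ and $i$. Hence $x^*=w^L$, and $\rho^2=R^2/4+\sum_lD_l^2/1024\le R^2$.

To prove (A2), take $x\in C\cap B[0,R]$ with $g_L(x)>0$. Since $g_L(x+te_0)=g_L(x)-t$, we have $\operatorname{dist}(x,S^*)\le g_L(x)$. Moreover, $g_L(x)\le A_0(x)+5\eta_1\le2R=16\eta_0$. Choose $l$ with $16\eta_{l+1}<g_L(x)\le16\eta_l$. Then $g_l(x)\ge g_L(x)/2$ by (15), and the convexity of $\psi$ gives
$$\psi(\operatorname{dist}(x,S^*))\le\psi(g_L(x))\le\sigma_lg_L(x)/2\le F_l(x)\le r(x).$$

To prove (A1), fix $l$ and distinct $x,z\in C$, and put $h=x-z$ and $\tau=\|h\|$. For $i\in I_j$, $j\le l$, the increment of $\ell_i-A_l$ from $z$ to $x$ equals $(\eta_j/b_j)\zeta_i$, where
$$\zeta_i=-\theta_ih_i+\frac{\langle w^l-w^{j-1},h\rangle}{D_j\sqrt{n_j}} .$$
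Let $\tau_k=(\sum_{i\in I_k}h_i^2)^{1/2}$. Since $\|w^k-w^{k-1}\|=D_k/32$, the second term has absolute value at most $(32\sqrt{n_j})^{-1}\sum_{k\ge j}4^{j-k}\tau_k$. Young's convolution inequality now gives $\|\zeta\|_2\le\tau+\tau/24\le2\tau$.

Let $\Phi(x,\lambda)$ be the expression in braces in (13), and let $\lambda$ and $\lambda'$ be its maximizers at $z$ and $x$. Put $u_i=|\lambda_i'-\lambda_i|$, so that $\sum_i u_i\le2$. The linearization of $g_l$ at $z$ is $\Phi(\cdot,\lambda)$. By optimality of $\lambda$,
$$\Phi(z,\lambda')\le\Phi(z,\lambda)-\sum_{j\le l}\sum_{i\in I_j}c_ju_i^2/2.$$
With $t_j=b_j/n_j=D_j(16n_j)^{-3/2}$, we obtain
$$0\le g_l(x)-g_l(z)-\langle\nabla g_l(z),h\rangle\le\sum_{j\le l}\sum_{i\in I_j}c_j\Big(\frac{u_i|\zeta_i|}{t_j}-\frac{u_i^2}2\Big). \tag{17}$$
Since $T(D_j)\ge144\cdot16n_j$, relations (9) and (10) yield
$$\sigma_lc_j\le\sigma_jc_j=\frac{G(D_j,T(D_j))}{8n_j}\le\frac{G(D_j,16n_j)}{96n_j}=\frac{\omega(t_j)}6 .$$

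Multiply (17) by $\sigma_l$. A term with $t_j\ge\tau$ is at most $\omega(t_j)\zeta_i^2/(12t_j^2)\le\omega(\tau)\zeta_i^2/(12\tau^2)$, and these terms sum to at most $\omega(\tau)/3$. A term with $t_j<\tau$ is at most $\omega(t_j)u_i\tau/(3t_j)\le\omega(\tau)u_i/3$, and these sum to at most $2\omega(\tau)/3$. As $\partial F(z)=\{F'(z)\}$ on $C$, (A1) follows. □

It remains to show that a method has to work through the blocks one after another.

**Theorem 5.2** *Let $\mathcal H$ be infinite-dimensional, $0<\varepsilon\le R$ and $T(\varepsilon)\ge5000$. For every first-order method with $N\le10^{-6}\Sigma^*(\varepsilon)$ calls, one of the problems (16), all of which satisfy (A1), (A2) and $\rho\le R$, gives*
$$\mathbb E\|\hat x-x^*\|\ge\varepsilon/256 .$$
*If $\kappa\ge5000^2$, this holds for all $0<\varepsilon\le R$, with $\Sigma^*(\varepsilon)=\Sigma(\varepsilon)$.*

*Proof* The last sentence follows from (11). Draw the labels independently and uniformly. By conditioning on the seed, it suffices to bound from below the average error of a deterministic method.

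We generate the answers through *tests*. A test asks whether the label of an index equals a candidate not yet tested for it. An index $i\in I_l$ is *open* until a test on it succeeds or $n_l/2$ tests on it have failed. Its label is then disclosed, and it becomes *closed*. Only open indices are tested, and each test depends only on earlier outcomes and disclosures. Given this history, the label of an open index is uniform over its untested candidates. Thus a test in $I_l$ succeeds with conditional probability between $1/(2n_l)$ and $1/n_l$. Also, each sign of an open index has conditional probability at least $1/3$.

Outside $C'$ the answer does not depend on the labels. Consider a call at $z\in C'$, and let $I_l$ be the first block with an open index. The function $A_{l-1}$ is known, so every candidate for $i\in I_l$ determines a value of $\ell_i(z)$. Test the untested candidates of the open indices of $I_l$ in decreasing order of value, with a fixed rule for ties. Pass to the next block if the current one becomes entirely closed. Stop at the first success, or when all indices are closed. In the latter case $F$ is known.

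Suppose that the success occurs at $i^*\in I_l$, with value $v$. Before this test, $i^*$ had an untested candidate $(\theta,\pi)$ with $\theta z_{i^*}\le0$. Hence
$$v\ge A_{l-1}(z)+\eta_l. \tag{18}$$
Now test the remaining candidates of open indices of $I_l$ whose values lie in $(v-c_l,v]$. There is at most one for each index and sign, hence at most $2n_l$ in all.

After these tests, $\ell_i(z)\le v-c_l$ for every open $i\in I_l$. By (14), (18) and $c_l\le\eta_l/2$, the same bound holds for all indices of later blocks and for $A_k(z)$, $k\ge l$. None of these functions has positive weight in the maximum defining $g_k(z)$, $k\ge l$. Otherwise $\lambda_{i^*}<1$, and moving weight from that function to $i^*$ would increase the objective at a rate of at least $c_l(1-\lambda_{i^*})>0$. For $k<l$, the function $g_k$ is known. So the disclosed labels determine $g_k(z)$ and $\nabla g_k(z)$ for every $k$. By the subdifferential rule for a maximum, they determine $F(z)$ and $\partial F(z)=\prod_k\partial F_k(z)$. The answers therefore reveal nothing beyond the history.

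Each call produces at most one success in its first stage, and at most two on average in its second. Thus the expected total number of successes is at most $3N$. Fix $i\in I_l$, and let $P_j$ be the probability that a $j$th test is made on $i$. The sequence $P_j$ is nonincreasing, so the probability of a success on $i$ is at least
$$\sum_{j\le n_l/2}\frac{P_j}{2n_l}\ge\frac14P_{n_l/2}.$$
The probability that $i$ is closed by failures is at most $P_{n_l/2}$. It follows that the expected number of closed indices is at most $5\cdot3N=15N$.

Let $n=\sum_ln_l$. Then $n\ge\Sigma^*(\varepsilon)/5000\ge120N$. By Markov's inequality, with probability at least $3/4$, at most $n/2$ indices are closed at the end. Since the blocks are treated in order, at least half of $I_L$ is then open.

Let $Z$ be the fraction of indices $i\in I_L$ with $\theta_i\hat x_i\le0$. The history determines $\hat x$, so $\mathbb EZ\ge\frac34\cdot\frac12\cdot\frac13=\frac18$. Since $x^*_i=2b_L\theta_i$ for $i\in I_L$,
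$$\|\hat x-x^*\|\ge2b_L\sqrt{n_LZ}\ge\frac{\varepsilon}{32}Z .$$
Taking expectations completes the proof. □

For powers, the two bounds take the following form.

**Corollary 5.1** *Let $\mathcal H$ be infinite-dimensional, $\omega(t)=Mt^{1+\nu}$ and $\psi(t)=\mu t^p$, where $0\le\nu\le1\le p$ and $\kappa=MR^{1+\nu-p}/\mu\ge1$. If $\nu=p=1$, assume that $\kappa\ge5000^2$. For small $\varepsilon/R$, the least number of calls that guarantees $\mathbb E\|\hat x-x^*\|\le\varepsilon$ on all problems satisfying (A1), (A2) and $\rho\le R$ has order*
$$\kappa^{\frac2{1+3\nu}}\Big(\frac R\varepsilon\Big)^{\frac{2(2p-1-\nu)}{1+3\nu}}\quad\text{if }(\nu,p)\ne(1,1),\qquad\qquad\sqrt\kappa\,\log\frac R\varepsilon\quad\text{if }\nu=p=1 .$$
*Algorithm B attains this order. The constants and the threshold for $\varepsilon/R$ depend only on $\nu$ and $p$.*

*Proof* By (10), $T(D)=\big(2^p\kappa(R/D)^{2p-1-\nu}\big)^{2/(1+3\nu)}$. The terms of $\Sigma(\varepsilon)$ decrease geometrically in the first case and equal $\sqrt{2\kappa}$ in the second. Apply Theorem 5.1 at $\varepsilon$ and Theorem 5.2 at $512\varepsilon$. □

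*Remark 5.1* For $\nu=0$, the exponent agrees with the upper bounds of [6, 7]. For $\nu=1$ and $p>1$, it corresponds to the estimate of [8, Theorem 3.8] for objective accuracy $\varepsilon^2$, without the logarithmic factor. For $p=1$, the orders are those known in the presence of multipliers; see [9, 10]. In general, the sum (10) cannot be replaced by its largest term. For instance, let $\omega$ be quadratic and $\psi(t)=t/\log(1/t)$ near zero. Then $T(\varepsilon)$ has order $\log^{1/2}(1/\varepsilon)$, while Theorems 5.1 and 5.2 show that the complexity has order $\log^{3/2}(1/\varepsilon)$ as $\varepsilon\to0$.

## 6 Final Remarks

Replacing the linearization point of Algorithm A by the combination (4) has two effects. The center reduces the convergence proof to the continuity of the residual at one point per cycle, which removes the boundedness hypothesis of [1]. The average accelerates the method, with no need to estimate $R$, $\omega$ or $\psi$.

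Our bounds count evaluations of $F$ and of its subgradients. As in [1], the projection (3) is assumed to be exact, and its cost depends on $C$ and $K$. We have not tried to optimize the numerical constants.

The lower bound concerns the whole class defined by (A1) and (A2). Its examples use box constraints, high dimension, and at most $2+\log_4(R/\varepsilon)$ scalar inequalities measured in the maximum norm. Problems of small dimension, or with a single inequality and $C=\mathcal H$, may admit better rates. The effect of inexact projections on Algorithm B remains to be studied.
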